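# Estimation of a maximum of quantiles from the corners of the parameter box

Claude

*Autonomous unpublished manuscript*

**Abstract**

The outcome $m(p,X)$ of a simulation of a linear load-carrying structure is studied. The member stiffnesses $p$ range over a box and each enters the stiffness matrix with rank one, $X$ is a random load, and $m$ is a convex function of the displacements and member forces. It is asked whether the maximum over $p$ of the $\alpha$-quantile of $m(p,X)$ is attained at a corner of the box. For a nondegenerate normal load whose mean has Mahalanobis length $\beta$, this is proved whenever $1-\alpha\le e^{-4}\Phi(-\beta)$, for any number of parameters, loads and responses. The condition is sharp up to the factor $e^{-4}$: if $\beta>0$ and $1-\alpha>\Phi(-\beta)$, then for sufficiently many parameters no finite set of parameter values works for all such models. For loads with a log-concave density, the corners give an upper bound after raising the level by the sum of the members' largest probabilities of force reversal. In the cases where the maximum is shown to lie at a corner, it is estimated from $n$ simulations at the rate $n^{-1/2}$, without a bandwidth.

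*AMS classification:* Primary 62G05; secondary 60E15, 62G30, 62N05.

*Key words and phrases:* Ehrhard's inequality, maximal quantile, rate of convergence, truss structure, vertex method.

## 1 Introduction

Let
$$Y=m(p,X)$$
be the outcome of a simulation with an $\mathbb R^d$-valued random input $X$ and a parameter $p$ which is only known to lie in a box $\mathcal P\subset\mathbb R^l$. For $\alpha\in(0,1)$ put
$$G_p(y)=\mathbf P\{m(p,X)\le y\},\qquad q_{p,\alpha}=\min\{y: G_p(y)\ge\alpha\}.$$
Enss, Götz, Kohler, Krzyżak and Platz (2014) estimate the maximal quantile
$$M_\alpha=\sup_{p\in\mathcal P}q_{p,\alpha}$$
by spreading $n$ simulations over $\mathcal P$ and maximizing local order statistics. If $q_{p,\alpha}$ is Hölder continuous in $p$ with exponent $r\le1$ and the densities are bounded from below near the quantiles, they obtain the rate $(\log^2(n)/n)^{r/(2r+l)}$. Their motivation is a truss whose 24 members share three uncertain parameters. If every member has its own tolerance, the exponent is at most $1/26$.

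For a fixed load there is no need to search the whole box. A convex function of the response of a linear pin-jointed truss is largest when every stiffness is at an end point of its interval (cf. Lemma 1 below). Let $\mathcal V$ be the set of corners of $\mathcal P$ and
$$V_\alpha=\max_{v\in\mathcal V}q_{v,\alpha}.$$
We ask whether $M_\alpha=V_\alpha$. This does not follow from the deterministic statement, because different loads have different worst corners and a quantile is not a convex functional of a random variable.

For normal loads, the answer depends on how $1-\alpha$ compares with the probability that a member force has the opposite of its usual sign. Suppose that all these reversal probabilities are at least $e^4(1-\alpha)$. Then we show that $M_\alpha=V_\alpha$ for every convex function of the response. If the mean load has Mahalanobis length $\beta$, the reversal probabilities are at least $\Phi(-\beta)$, so $1-\alpha\le e^{-4}\Phi(-\beta)$ suffices for all structures.

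If $\beta>0$ and $1-\alpha>\Phi(-\beta)$, we construct structures in which a limit is respected with probability at least $\alpha$ at all corners, and on any prescribed grid, but is exceeded with probability close to one at another parameter value. We also give bounds for intermediate levels and for log-concave loads. We do not determine the critical value of $1-\alpha$ within the factor $e^4$.

The main step of the proof is a reduction to two dimensions. Changing one stiffness moves the response in a fixed direction, by a multiple of a single random variable, namely the elongation of that member. Ehrhard's inequality allows us to replace all the remaining randomness by one further normal variable without losing convexity. The resulting planar problem is solved in polar coordinates centered at zero elongation.

The use of corners for deterministic problems is known as the vertex method, see Dong and Shah (1987). For trusses with interval stiffnesses see Neumaier and Pownuk (2007). Under random excitation, bounds on the reliability have been computed by sensitivity analysis, e.g., in Giunta, Muscolino and Sofi (2021).

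Three known convexity results imply $M_\alpha=V_\alpha$ in special cases. The theorem of Prékopa (1973) requires $m$ to be jointly convex in $(p,x)$, which in general fails here because the parameter multiplies the load. Theorem 2 of Lubin, Bienstock and Vielma (2016) covers normal loads, $\alpha\ge1/2$ and a single scalar response. Theorem 3.5 of Cordero-Erausquin, Fradelizi, Paouris and Pivovarov (2015) on shadow systems covers symmetric log-concave loads and even functions of the response. Theorem 3 a) below is just an application of their result. None of the three covers the maximal stress over several members under a load with nonzero mean.

Convexity of probabilistic constraints at high levels is studied in Henrion and Strugarek (2008) and van Ackooij and Malick (2019). The idea of proving concavity along rays in polar coordinates is taken from the latter paper, where the required level depends on the dimension of the random vector. Reduction to the plane by the inequality of Ehrhard (1983) was used for a different problem by Latała and Oleszkiewicz (1999).

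We write $\Phi$ for the standard normal distribution function, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $I_A$ for the indicator function of a set $A$. The notation $Z_n=O_{\mathbf P}(\delta_n)$ means that $Z_n/\delta_n$ is bounded in probability. The supremum of an empty set of probabilities is zero.

Section 2 introduces the model and the estimate. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains the proofs of the theorems.

## 2 Definition of the model and of the estimate

Let $\mathcal P=\prod_{i=1}^l[a_i,b_i]$ with $0<a_i<b_i$. The stiffness matrix is
$$S(p)=S_0+\sum_{i=1}^l p_i\,\tau_i\tau_i^T,$$
where $S_0$ is a symmetric $k\times k$ matrix and $\tau_1,\dots,\tau_l\in\mathbb R^k$. We assume that $S(p)$ is positive definite for all $p\in\mathcal P$. Given a $k\times d$ matrix $B$, the displacements, elongations and member forces under the load $x\in\mathbb R^d$ are
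$$u(p,x)=S(p)^{-1}Bx,\qquad e_i(p,x)=\tau_i^Tu(p,x),\qquad f_i(p,x)=p_i\,e_i(p,x).$$
The response is $R(p,x)=(u(p,x),f_1(p,x),\dots,f_l(p,x))$, and the outcome is
$$m(p,x)=g(R(p,x))\quad\text{with a convex function } g:\mathbb R^{k+l}\to\mathbb R. \tag{1}$$

This describes a linear pin-jointed truss in which, for each uncertain member, either Young's modulus or the cross section lies in an interval. Examples of (1) are the largest nodal displacement and the largest ratio of stress to admissible stress, where the admissible stresses for tension and compression may differ.

Let $\mathcal P_i$ be the set of $p\in\mathcal P$ for which the linear form $e_i(p,\cdot)$ is not identically zero. For $p\in\mathcal P_i$ define the *reversal probability*
$$\rho_i(p)=\min\big\{\mathbf P\{e_i(p,X)>0\},\ \mathbf P\{e_i(p,X)<0\}\big\}.$$
If $X$ is normal with mean $\mu$ and positive definite covariance matrix $\Sigma$, put
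$$\beta_X=(\mu^T\Sigma^{-1}\mu)^{1/2}.$$
Since $|h^T\mu|\le\beta_X(h^T\Sigma h)^{1/2}$ for all $h\in\mathbb R^d$, we then have $\rho_i(p)\ge\Phi(-\beta_X)$.

To define the estimate, let $n\ge2^l$ and $N=\lfloor n/2^l\rfloor$, and let $X_1,\dots,X_N$ be independent copies of $X$. For $v\in\mathcal V$ let $\hat q_{v,\alpha}$ be the $\lceil N\alpha\rceil$-th smallest of $m(v,X_1),\dots,m(v,X_N)$. Set
$$\hat M_n=\max_{v\in\mathcal V}\hat q_{v,\alpha}.$$

## 3 Main results

The first theorem concerns normal loads. For $\beta\ge0$ let
$$z_\beta=\frac{\beta+\sqrt{\beta^2+12}}2$$
be the positive solution of $z(z-\beta)=3$.

**Theorem 1** *Let $m$ be given by (1), let $X$ be normal with positive definite covariance matrix, and let $\alpha\in(0,1)$ and $z=\Phi^{-1}(\alpha)$. Let $\beta\ge0$ satisfy*
$$\rho_i(p)\ge\Phi(-\beta)\qquad(i=1,\dots,l,\ p\in\mathcal P_i),$$
*which is always true for $\beta=\beta_X$.*

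*a) If $z\ge z_\beta$, then*
$$M_\alpha=V_\alpha .$$
*In particular, this holds if $1-\alpha\le e^{-4}\,\Phi(-\beta)$.*

*b) If $g$ is positively homogeneous, $\beta=\beta_X$ and $\beta<z<z_\beta$, then*
$$V_\alpha\le M_\alpha\le\frac{z_\beta-\beta}{z-\beta}\cdot V_\alpha .$$

Neither statement involves $l$, $k$ or $d$. For $z<\beta$ both conclusions fail, and adding finitely many parameter values does not help.

**Theorem 2** *Let $\beta>0$ and $0<\eta<\alpha<\Phi(\beta)$. Then there exist $l\in\mathbb N$ and a normal vector $X$ in $\mathbb R^{l+1}$, with identity covariance matrix and $\beta_X=\beta$, such that the following holds. For every box $\mathcal P\subset\mathbb R^l$ as in Section 2 and every finite set $\mathcal F\subset\mathcal P$ there are a model (1), in which $g$ is a maximum of finitely many linear forms, and a point $p^*\in\mathcal P$ with*
$$q_{p,\alpha}=0\quad(p\in\mathcal F)\qquad\text{and}\qquad\mathbf P\{m(p^*,X)>1\}\ge1-\eta .$$
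*In particular, if $\mathcal F\supset\mathcal V$, then $V_\alpha=0$ and $M_\alpha>1$.*

Theorem 1 requires reversals to be frequent compared with $1-\alpha$. The next result shows that very rare reversals do little harm, and it allows loads which are not normal.

**Theorem 3** *Let $m$ be given by (1), let $X$ have a log-concave density on $\mathbb R^d$, and let $\alpha\in(0,1)$.*

*a) If $X$ and $-X$ have the same distribution and $g$ is even, then $M_\alpha=V_\alpha$.*

*b) Put $\epsilon_i=\sup_{p\in\mathcal P_i}\rho_i(p)$ and $\epsilon=\epsilon_1+\dots+\epsilon_l$. If $\alpha+\epsilon<1$, then*
$$V_\alpha\le M_\alpha\le V_{\alpha+\epsilon}.$$

*c) If $X$ is normal, then b) remains true with*
$$\epsilon_i=\sup\{\rho_i(p):\ p\in\mathcal P_i,\ \rho_i(p)<e^4(1-\alpha)\}.$$

When these theorems give $M_\alpha=V_\alpha$, the parametric rate follows without further assumptions.

**Corollary 1** *Assume the conditions of Theorem 1 a), of Theorem 3 a), or of Theorem 3 b) with $\epsilon=0$. Then there is a constant $c_1>0$, depending on $m$, $\alpha$ and the distribution of $X$, such that*
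$$\mathbf P\{|\hat M_n-M_\alpha|>t\}\le2^{l+1}\exp(-2Nc_1^2t^2)\qquad(0<t\le1).$$
*Consequently $|\hat M_n-M_\alpha|=O_{\mathbf P}(n^{-1/2})$.*

**Proof.** Fix $v\in\mathcal V$ and put $q=q_{v,\alpha}$. The set $\{(x,y):m(v,x)\le y\}$ is convex, so $G_v$ is log-concave by Prékopa's theorem (see Section 5.1). Choose $y_1\ge q+1$ with $G_v(y_1)>\alpha$, and let $\lambda=\log(G_v(y_1)/\alpha)/(y_1-q)$.

For $0<t\le1$, concavity of $\log G_v$ gives $G_v(q+t)\ge\alpha e^{\lambda t}$. If $G_v(q-t)>0$, then $\log G_v$ is continuous at $q$. In this case $G_v(q)=\alpha$, and concavity gives $G_v(q-t)\le\alpha e^{-\lambda t}$. As $\mathcal V$ is finite, there is $c_1>0$ such that at every corner
$$G_v(q+t)\ge\alpha+c_1t\quad\text{and}\quad G_v(q-t)\le\alpha-c_1t\qquad(0<t\le1).$$
Hoeffding's inequality for the empirical distribution function at $q\pm t$ now yields $\mathbf P\{|\hat q_{v,\alpha}-q|>t\}\le2\exp(-2Nc_1^2t^2)$. Since $M_\alpha=V_\alpha$, the union bound over $\mathcal V$ gives the assertion. □

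**Remark 1.** Fix $\beta>0$ and consider all models (1) with normal loads satisfying $\beta_X=\beta$. By Theorems 1 and 2, the infimum of the values $1-\alpha$ at which one of them has $M_\alpha>V_\alpha$ lies between $e^{-4}\Phi(-\beta)$ and $\Phi(-\beta)$.

**Remark 2.** The exponent in Corollary 1 does not depend on $l$, although the estimate has to visit $2^l$ corners. There is also a finite sample confidence bound. Suppose $M_\alpha=V_\alpha$, and choose $j\le N$ such that a binomial$(N,\alpha)$ variable is at least $j$ with probability at most $\eta$. Then the maximum over the corners of the $j$-th order statistics is at least $M_\alpha$ with probability at least $1-\eta$. Indeed, at a maximizing corner each observation is smaller than $M_\alpha$ with probability at most $\alpha$.

**Remark 3.** The truss of Enss et al. (2014) consists of rigidly connected beams with common parameters, so it is not itself of the form (1). A parameter which multiplies a positive semidefinite matrix of higher rank, such as Young's modulus of a beam, can be treated by splitting that matrix into terms of rank one with separate parameters. This enlarges the parameter set, so the theorems then provide only upper bounds on the original maximal quantile.

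## 4 Application to examples

All values in this section come from explicit formulas. In the first two examples $l=1$, $\mathcal P=[a,b]$, $S(p)=\mathrm{diag}(p,b,1,\dots,1)$ and $Bx=(h^Tx,h^Tx,x)$ for some $h\in\mathbb R^d$. Put
$$\theta=\frac{1/p-1/b}{1/a-1/b}\in[0,1].$$
Both $x$ and $\theta\, h^Tx$ are then fixed linear functions of $u(p,x)$, so every convex function of them has the form (1).

In the first example
$$m(p,x)=|(1-\theta)x^{(1)}+\theta x^{(2)}|.$$
Let $X$ take each of the values $(\pm3,0)$, $(0,\pm3)$ with probability $0.02$, and let it be zero otherwise. Then $V_{0.95}=0$, while the $0.95$-quantile at $\theta=1/2$ is $1.5$. Thus log-concavity cannot be dropped from Theorem 3 a).

In the second example $X$ is a standard normal variable, so $\beta_X=0$, and
$$m(p,x)=\max\{\theta x,\,-(1-\theta)x\}.$$
For $\alpha=\Phi(z)>1/2$ we have $V_\alpha=z$, while the quantile at $\theta=1/2$ is $\Phi^{-1}((1+\alpha)/2)/2$. For $\alpha=0.6$ these values are about $0.253$ and $0.421$. So $M_\alpha>V_\alpha$ does occur in the range of Theorem 1 b). As $z\downarrow0$, the ratio of the two values behaves like $0.337/z$, and the theorem bounds it by $\sqrt3/z$.

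Table 1 shows the range of Theorem 1 a), rounded conservatively.

Table 1: Conditions under which the maximal quantile is attained at a corner

| $1-\alpha$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| either $\beta_X$ at most | 1.03 | 2.11 | 2.91 | 4.12 |
| or all $\rho_i(p)$ at least | 0.15 | 0.018 | 0.0018 | 0.000019 |

Theorem 1 a) always requires $\alpha\ge\Phi(\sqrt3)\approx0.958$, whereas Theorem 3 has no such restriction. For instance, the loads in Enss et al. (2014) are a force $F_z$ with distribution $N(-1000,33.33^2)$ and a half-normal moment. If they are independent, their joint density is log-concave. Suppose that in a model (1) the coefficients of $-F_z$ and of the moment in $e_i(p,\cdot)$ never have opposite signs. Then member $i$ contributes at most $\mathbf P\{F_z>0\}\le\Phi(-30)$ to $\epsilon$ in Theorem 3 b).

## 5 Proofs

### 5.1 Auxiliary results

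We use four known results. In the first two, $Z$ is a normal vector with identity covariance matrix and arbitrary mean, and $A,A'$ are closed convex sets.

* **Ehrhard (1983).** If $\mathbf P\{Z\in A\}\ge\Phi(t)$ and $\mathbf P\{Z\in A'\}\ge\Phi(t')$ with $t,t'\in\mathbb R$, then $\mathbf P\{Z\in\lambda A+(1-\lambda)A'\}\ge\Phi(\lambda t+(1-\lambda)t')$ for $\lambda\in[0,1]$.
* **Gaussian isoperimetric inequality** (see Borell (1975)). If $\mathbf P\{Z\in A\}\ge\Phi(t)$ and $r>0$, then $\mathbf P\{\mathrm{dist}(Z,A)\le r\}\ge\Phi(t+r)$.
* **Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function of the others.
* **Ball (1988)**, in the form of Theorem 3.1 in Cordero-Erausquin et al. (2015). If $\Psi:\mathbb R^2\to[0,\infty)$ is log-concave, then $x\mapsto\big(\int_0^\infty\Psi(tx)\,dt\big)^{-1}$ is convex, with values in $[0,\infty]$.

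We also need an elementary fact. For $Z$ and $A$ as above and $z>0$,
$$\mathbf P\{Z\in A\}\ge\Phi(z)\quad\Longrightarrow\quad\{x:\|x-\mathbf EZ\|\le z\}\subset A. \tag{2}$$
Indeed, if a point of this ball were outside $A$, strict separation would put $A$ into a half-space of probability less than $\Phi(z)$.

An *$i$-segment* is a subset of $\mathcal P$ on which $p_i$ runs through $[a_i,b_i]$ and all other coordinates are fixed. We denote its end points by $p^0$ (where $p_i=a_i$) and $p^1$. The first lemma is the standard consequence of the Sherman–Morrison formula on which the deterministic vertex property rests.

**Lemma 1** *For every $i$-segment there are a vector $w\in\mathbb R^{k+l}$ and numbers $s(p)\in[0,1]$, with $s(p^0)=0$ and $s(p^1)=1$, such that*
$$R(p,x)=R(p^0,x)+s(p)\,e_i(p^0,x)\,w$$
*for all $p$ in the segment and all $x\in\mathbb R^d$.*

**Proof.** Put $\Delta=p_i-a_i$, $\kappa=\tau_i^TS(p^0)^{-1}\tau_i\ge0$, $t=\Delta/(1+\kappa\Delta)$ and $e=e_i(p^0,x)$. The Sherman–Morrison formula gives
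$$u(p,x)=u(p^0,x)-t\,e\,S(p^0)^{-1}\tau_i .$$
Hence $e_i(p,x)=(1-\kappa t)e$. Since $\Delta(1-\kappa t)=t$,
$$f_i(p,x)=(a_i+\Delta)(1-\kappa t)e=f_i(p^0,x)+t\,e\,(1-\kappa a_i).$$
The other forces are linear forms in $u$ whose coefficients are constant on the segment. So $R(p,x)-R(p^0,x)$ is $t\,e$ times a fixed vector. Finally, $t$ increases strictly with $\Delta$, and we obtain $s(p)$ by dividing $t$ by its value at $p^1$. □

In the next two lemmas $A$ is a matrix, $w$ is a vector, $K$ is a closed convex set, $\xi=h^TX$ with $h\ne0$, and
$$\pi(s)=\mathbf P\{AX+s\,\xi\,w\in K\}\qquad(0\le s\le1). \tag{3}$$

**Lemma 2** *Let $X$ be normal with positive definite covariance matrix. Let $|\mathbf E\xi|\le\beta\sqrt{\mathrm{Var}\,\xi}$ and $z\ge z_\beta$. If $\pi(0)\ge\Phi(z)$ and $\pi(1)\ge\Phi(z)$, then $\pi$ is concave on $[0,1]$.*

**Proof.** After rescaling $h$ and $w$ we may assume that $\xi$ has variance one and mean $c$, where $|c|\le\beta$. Note that $z>\beta$ and $z(z-\beta)\ge3$.

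*Step 1: reduction to the plane.* Write $AX=U+\xi w_0$ with $w_0=\mathrm{Cov}(AX,\xi)$. Then $U$ is normal, possibly degenerate, and independent of $\xi$. Define
$$Q(y)=\mathbf P\{U+y\in K\},\qquad C=\{(y,t):\ t\in\mathbb R,\ \Phi(t)\le Q(y)\}.$$
Since $K$ is closed, Fatou's lemma shows that $Q$ is upper semicontinuous. Hence $C$ is closed.

The vector $U$ has the distribution of $\mathbf EU+L\zeta$ for a matrix $L$ and a standard normal vector $\zeta$. Thus $Q(y)=\mathbf P\{\zeta\in K_y\}$ with the closed convex sets $K_y=\{x:\mathbf EU+Lx+y\in K\}$. These sets satisfy
$$\lambda K_y+(1-\lambda)K_{y'}\subset K_{\lambda y+(1-\lambda)y'}\qquad(0\le\lambda\le1).$$
By Ehrhard's inequality, $C$ is convex.

Let $W$ be a standard normal variable independent of $\xi$, and put $Z=(\xi,W)$ and $\nu=\mathbf EZ=(c,0)$. As $\Phi(W)$ is uniformly distributed on $(0,1)$,
$$\pi(s)=\mathbf E\,Q\big(\xi(w_0+sw)\big)=\mathbf P\{Z\in C_s\},$$
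where
$$C_s=\big\{(x_1,x_2)\in\mathbb R^2:\ \big(x_1(w_0+sw),\,x_2\big)\in C\big\}$$
is closed and convex.

*Step 2: polar coordinates.* By (2), both $C_0$ and $C_1$ contain the disc $D=\{x:\|x-\nu\|\le z\}$. The origin is an interior point of $D$, because $z>|c|$. In particular $0\in C$. Therefore the Minkowski functional
$$\gamma(y)=\inf\{t>0:y\in tC\}\in[0,\infty]$$
is convex and positively homogeneous, and $C=\{\gamma\le1\}$.

For a unit vector $\omega=(\omega_1,\omega_2)$ define
$$\gamma_\omega(s)=\gamma\big((\omega_1(w_0+sw),\,\omega_2)\big).$$
This is a convex function of $s$. For $r>0$ we have $r\omega\in C_s$ if and only if $r\gamma_\omega(s)\le1$. Let $r_\omega>0$ be the radius at which the ray in direction $\omega$ leaves $D$. Then $\gamma_\omega(0)$ and $\gamma_\omega(1)$ are at most $1/r_\omega$, and convexity gives
$$0\le\gamma_\omega(s)\le1/r_\omega\qquad(0\le s\le1). \tag{4}$$
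Let $\sigma$ be the uniform probability measure on the unit circle. With $1/0=\infty$ we obtain
$$\pi(s)=\int H_\omega(\gamma_\omega(s))\,\sigma(d\omega),\qquad H_\omega(t)=\int_0^{1/t}r\,e^{-\|r\omega-\nu\|^2/2}\,dr. \tag{5}$$

*Step 3: concavity along each ray.* The function $H_\omega$ is continuous and decreasing on $[0,\infty)$. For $t>0$,
$$H_\omega'(t)=-J(1/t),\qquad\text{where}\quad J(r)=r^3e^{-\|r\omega-\nu\|^2/2}.$$
With $x=r\omega$ we have $rJ'(r)/J(r)=3-\langle x,x-\nu\rangle$. If $r\ge r_\omega$, then $\|x-\nu\|\ge z$, and so
$$\langle x,x-\nu\rangle=\|x-\nu\|^2+\langle\nu,x-\nu\rangle\ge\|x-\nu\|\,\big(\|x-\nu\|-\beta\big)\ge z(z-\beta)\ge3 .$$
Thus $J$ is nonincreasing on $[r_\omega,\infty)$, which means that $H_\omega$ is concave on $[0,1/r_\omega]$.

A concave decreasing function of a convex function is concave. By (4), the integrand in (5) is therefore concave in $s$ for every $\omega$, and so is $\pi$. □

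**Lemma 3** *Let $X$ have a log-concave density and put $\rho=\min\{\mathbf P\{\xi>0\},\mathbf P\{\xi<0\}\}$. Then*
$$\pi(s)\ge\min\{\pi(0),\pi(1)\}-\rho\qquad(0\le s\le1).$$
*If $X$ and $-X$ have the same distribution and $K=-K$, the term $\rho$ can be omitted.*

**Proof.** Replacing $(h,w)$ by $(-h,-w)$ if necessary, we have $\rho=\mathbf P\{\xi<0\}$. After a linear change of variables, $\xi$ is the first coordinate of $X$. Let $f$ be the density of $X$. By Prékopa's theorem,
$$\Psi(t,r)=\int_{\mathbb R^{d-1}}I_K\big(A(t,x')+rw\big)\,f(t,x')\,dx'$$
is log-concave on $\mathbb R^2$ (for $d=1$ there is no integration). Moreover,
$$\pi_+(s):=\mathbf P\{AX+s\xi w\in K,\ \xi>0\}=\int_0^\infty\Psi\big(t\cdot(1,s)\big)\,dt .$$
By Ball's theorem, $1/\pi_+$ is convex. Hence $\pi_+(s)\ge\min\{\pi_+(0),\pi_+(1)\}$. The first assertion follows from $\pi_+\le\pi\le\pi_++\rho$. In the symmetric case $\pi=2\pi_+$, which gives the second. □

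The next lemma passes from segments to the whole box.

**Lemma 4** *Let $\epsilon_1,\dots,\epsilon_l\ge0$ have sum $\epsilon<1-\alpha$. Assume that for every $i$, every $i$-segment and every $y$ with $\min\{G_{p^0}(y),G_{p^1}(y)\}\ge\alpha$ we have*
$$G_p(y)\ge\min\{G_{p^0}(y),G_{p^1}(y)\}-\epsilon_i\quad\text{for all $p$ in the segment.} \tag{6}$$
*Then $M_\alpha\le V_{\alpha+\epsilon}$.*

**Proof.** Put $y=V_{\alpha+\epsilon}$. For $i=0,\dots,l$ let $\mathcal V_i$ be the set of $p\in\mathcal P$ with $p_j\in\{a_j,b_j\}$ for all $j>i$. We show by induction that
$$G_p(y)\ge\alpha+\sum_{j>i}\epsilon_j\qquad(p\in\mathcal V_i).$$
For $i=0$ this follows from the choice of $y$. Every point of $\mathcal V_i$ lies on an $i$-segment with end points in $\mathcal V_{i-1}$, so (6) provides the induction step. For $i=l$ we get $q_{p,\alpha}\le y$ for all $p\in\mathcal P$. □

The last lemma contains the construction for Theorem 2. At every prescribed parameter value, at most one of $l$ failure modes is effective, while at one further point all of them are.

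**Lemma 5** *Let $\xi_j=h_j^TX$ satisfy $\mathbf P\{\xi_j=0\}=0$ for $j=1,\dots,l$. Let $\mathcal F\subset\mathcal P$ be finite and $\eta'>0$. Then there are a model (1), in which $g\ge0$ is a maximum of finitely many linear forms and $e_j(p,X)=\xi_j/p_j$, and a point $p^*\in\mathcal P$ such that*
$$G_p(0)\ge\min_j\mathbf P\{\xi_j>0\}-\eta'\quad(p\in\mathcal F),\qquad G_{p^*}(0)\le\mathbf P\{\xi_1>0,\dots,\xi_l>0\}+\eta'.$$

**Proof.** Take $k=2l$, let $\tau_i$ be the $i$-th unit vector, and set
$$S(p)=\mathrm{diag}(p_1,\dots,p_l,b_1,\dots,b_l),\qquad Bx=(h_1^Tx,\dots,h_l^Tx,h_1^Tx,\dots,h_l^Tx).$$
The coordinates $\theta_i=(1/p_i-1/b_i)/(1/a_i-1/b_i)$ map $\mathcal P$ bijectively onto $[0,1]^l$. For $\delta\in(0,1)$ define
$$L_j(u)=\sum_{i=1}^j\delta^i\,\frac{u_i-u_{l+i}}{1/a_i-1/b_i},\qquad g=\max\{0,-L_1,\dots,-L_l\}.$$
Then $m(p,X)\le0$ if and only if
$$\Lambda_j:=L_j(u(p,X))=\sum_{i=1}^j\delta^i\theta_i\xi_i\ge0\qquad(j=1,\dots,l).$$

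Fix $p\in\mathcal F$. If $\theta=0$, then $G_p(0)=1$. Otherwise let $i$ be the first index with $\theta_i>0$. We have $\Lambda_j=0$ for $j<i$, and $\delta^{-i}\Lambda_j\to\theta_i\xi_i$ as $\delta\to0$ for $j\ge i$. By dominated convergence, $G_p(0)\to\mathbf P\{\xi_i>0\}$.

Now let $p^*$ be the point with $\theta_i=\delta^{2(l+1-i)}$. There $\delta^i\theta_i=\delta^{2l+2-i}$, so for every $j$
$$\delta^{-(2l+2-j)}\Lambda_j=\sum_{i=1}^j\delta^{j-i}\xi_i\to\xi_j\qquad(\delta\to0).$$
Hence $G_{p^*}(0)\to\mathbf P\{\xi_1>0,\dots,\xi_l>0\}$. Since $\mathcal F$ is finite, every sufficiently small $\delta$ has the required properties. □

### 5.2 Proof of Theorem 1

The inequality $V_\alpha\le M_\alpha$ is trivial.

a) We verify (6) with $\epsilon_i=0$. Fix an $i$-segment and $y$ as in Lemma 4. If $p^0\notin\mathcal P_i$, then $G_p(y)$ is constant on the segment by Lemma 1. Otherwise Lemma 1 gives
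$$G_p(y)=\pi(s(p)), \tag{7}$$
where $\pi$ is defined by (3) with $AX=R(p^0,X)$, $\xi=e_i(p^0,X)$ and the closed convex set $K=\{g\le y\}$. Since
$$\Phi\big(-|\mathbf E\xi|/\sqrt{\mathrm{Var}\,\xi}\big)=\rho_i(p^0)\ge\Phi(-\beta),$$
Lemma 2 shows that $\pi$ is concave. This implies (6), and Lemma 4 gives $M_\alpha=V_\alpha$.

It remains to check that
$$1-\alpha\le e^{-4}\Phi(-\beta)\quad\Longrightarrow\quad z\ge z_\beta. \tag{8}$$
The normal hazard rate $\Phi'(t)/\Phi(-t)$ is increasing, and it is at most $t+1/t$ for $t>0$. Using $z_\beta-\beta=3/z_\beta$ and $z_\beta^2\ge3$ we get
$$\log\frac{\Phi(-\beta)}{\Phi(-z_\beta)}=\int_\beta^{z_\beta}\frac{\Phi'(t)}{\Phi(-t)}\,dt\le\frac3{z_\beta}\Big(z_\beta+\frac1{z_\beta}\Big)\le4,$$
which proves (8).

b) Put $Z=\Sigma^{-1/2}X$, so that $\|\mathbf EZ\|=\beta$. Fix $v\in\mathcal V$ and let $F(x)=m(v,\Sigma^{1/2}x)$. This function is convex and positively homogeneous, hence subadditive.

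The set $T=\{F\le V_\alpha\}$ satisfies $\mathbf P\{Z\in T\}\ge\Phi(z)$. By (2) it contains the ball of radius $z$ around $\mathbf EZ$, and therefore the ball of radius $z-\beta$ around the origin. It follows that $V_\alpha\ge F(0)=0$ and
$$F(x)\le\frac{V_\alpha}{z-\beta}\,\|x\|\qquad(x\in\mathbb R^d).$$
By subadditivity, every $x$ with $\mathrm{dist}(x,T)\le z_\beta-z$ satisfies
$$F(x)\le V_\alpha+\frac{z_\beta-z}{z-\beta}\,V_\alpha=\frac{z_\beta-\beta}{z-\beta}\,V_\alpha .$$
By the isoperimetric inequality, $Z$ is such a point with probability at least $\alpha':=\Phi(z_\beta)$. Since $v$ was arbitrary, part a) at level $\alpha'$ yields
$$M_\alpha\le M_{\alpha'}=V_{\alpha'}\le\frac{z_\beta-\beta}{z-\beta}\,V_\alpha .\qquad\square$$

### 5.3 Proof of Theorem 2

Choose $\lambda\in(0,1)$ with $\Phi(\lambda\beta)>\alpha$. Let $X=(X^{(0)},\dots,X^{(l)})$ be normal with mean $(\beta,0,\dots,0)$ and identity covariance matrix. Put
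$$\xi_j=\lambda X^{(0)}+\sqrt{1-\lambda^2}\,X^{(j)}\qquad(j=1,\dots,l).$$
Then $\mathbf P\{\xi_j>0\}=\Phi(\lambda\beta)$. Conditioning on $X^{(0)}$ and using dominated convergence, we get
$$\mathbf P\{\xi_1>0,\dots,\xi_l>0\}=\mathbf E\Big[\Phi\big(\lambda X^{(0)}/\sqrt{1-\lambda^2}\big)^l\Big]\to0\qquad(l\to\infty).$$
Fix $l$ such that this probability is at most $\eta/3$.

Given $\mathcal P$ and $\mathcal F$, apply Lemma 5 with $\eta'=\min\{\eta/3,\ \Phi(\lambda\beta)-\alpha\}$. For $p\in\mathcal F$ we obtain $G_p(0)\ge\alpha$, and hence $q_{p,\alpha}=0$ because $g\ge0$. Furthermore $G_{p^*}(0)\le2\eta/3$, so by right continuity $G_{p^*}(y)\le\eta$ for some $y>0$. Replacing $g$ by $g/y$ gives the assertion. □

### 5.4 Proof of Theorem 3

By Lemma 4 it suffices to verify (6). As in Section 5.2, we may assume $p^0\in\mathcal P_i$, and then (7) holds.

In a), the set $K=\{g\le y\}$ is symmetric, so the second assertion of Lemma 3 gives (6) with $\epsilon_i=0$.

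In b), the first assertion of Lemma 3 gives (6), because $\rho=\rho_i(p^0)\le\epsilon_i$.

In c), the argument for b) applies if $\rho_i(p^0)<e^4(1-\alpha)$. Otherwise put $\beta=|\mathbf E\xi|/\sqrt{\mathrm{Var}\,\xi}$, so that $\Phi(-\beta)=\rho_i(p^0)\ge e^4(1-\alpha)$. By (8) we have $\Phi^{-1}(\alpha)\ge z_\beta$. Lemma 2 then shows that $\pi$ is concave, and (6) follows. □

**Remark 4.** The contributions $\epsilon_i$ can really add up. Apply Lemma 5 with $\mathcal F=\mathcal V$ to independent normal variables $\xi_j$ with $\mathbf P\{\xi_j<0\}=\rho<1/2$. Then $\epsilon=l\rho$ in Theorem 3 b), while
$$\min_{v\in\mathcal V}G_v(0)-G_{p^*}(0)\ge(1-\rho)-(1-\rho)^l-2\eta'.$$
For $\eta'=\rho^2$ the right-hand side is $(l-1)\rho+O(\rho^2)$ as $\rho\to0$.
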